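# AN OVERRELAXED ALTERNATING METHOD FOR THE LINEAR RESPONSE EIGENVALUE PROBLEM AND ITS EXACT GLOBAL CONVERGENCE FACTOR FOR THE FIRST EIGENPAIR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Li, Shen and Zhang solve the positive definite linear response eigenvalue problem by alternating minimization of Thouless's functional. The number of steps is of order $1/g$, where $g$ is the relative spectral gap. We study overrelaxation of this iteration with a fixed parameter. For the first eigenpair and exact subproblem solutions, we prove that it reduces $1/g$ to $1/\sqrt g$ from every start that has a component along the wanted eigenvector. In the same setting we prove a gap-free bound and determine the exact worst-case global convergence factor. The best global parameter differs from Young's, and as $g\to0$ it attains $1/\sqrt3$ of the Chebyshev exponent. For $g>0$, the acceleration persists with a sufficiently large fixed number of inner conjugate gradient steps. For several eigenpairs, acceleration holds from random starts if the columns are computed in turn, and in a neighborhood of gap-independent size if they are updated together. An example shows that the latter version is not globally convergent. The proofs use quantities that are conserved for the relaxation parameter $2$ and monotone below it.

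*Mathematics Subject Classification.* Primary: 65F15; Secondary: 65K10, 15A18.

*Key words and phrases.* Linear response eigenvalue problem, minimization principle, successive overrelaxation, global convergence, integrable maps.

## 1. Introduction

In the random phase approximation and in time-dependent density functional theory, the excitation energies of a system are the positive eigenvalues $\lambda_1\le\dots\le\lambda_n$ of the *linear response eigenvalue problem* (LREP)
$$\begin{bmatrix}0&K\\ M&0\end{bmatrix}\begin{bmatrix}v\\ u\end{bmatrix}=\lambda\begin{bmatrix}v\\ u\end{bmatrix}.\tag{1.1}$$
Throughout, $K,M\in\mathbb R^{n\times n}$ are symmetric positive definite and the first $k<n$ eigenpairs are wanted. Extending Thouless's principle [14], Bai and Li [4] proved that
$$\sum_{i=1}^k\lambda_i=\min_{U^TV=I_k}\chi(U,V),\qquad \chi(U,V)=\tfrac12\operatorname{tr}(U^TKU+V^TMV).\tag{1.2}$$

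The constraint in (1.2) is linear in each of $U$ and $V$. Li, Shen and Zhang [6] use this to minimize over $U$ and $V$ in turn, solving each subproblem by projected preconditioned conjugate gradients (PPCG). Their method keeps the constraint, never increases $\chi$, and treats the columns in parallel. With exact solves it is inverse subspace iteration for $KM$. Its convergence is therefore global but slow: the number of steps is of order $1/g$, where
$$g=1-\lambda_k^2/\lambda_{k+1}^2 .$$
We ask whether such a descent method can converge globally in a number of steps of order $1/\sqrt g$.

That order is classical for Lanczos methods, which minimize over a growing subspace [5, 13]. Chebyshev and momentum iterations attain it if $\lambda_{k+1}$ has been located to relative accuracy of order $g$ [16]; see [3] for a dynamic estimate. For descent methods on the nonconvex constraint set, the accelerated bounds we know of are local. The Riemannian method of [1] needs a start within $O(g^{3/4})$ of the solution, and the analysis in [12] is also local. Overrelaxation was applied to eigenvalue problems by Ruhe [11]. The work closest to ours is that of Oseledets, Rakhuba and Uschmajew [10]. They linearize overrelaxed alternating low-rank optimization at a solution and obtain the asymptotic factor from Young's theory [17].

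In this paper we overrelax the iteration of [6] with a fixed $\omega\in[1,2)$, which retains the three properties above, and develop a global counterpart of Young's theory. Let $\theta_0<\pi/2$ be the initial angle to the wanted eigenvector. Subproblems are solved exactly except in item 3.

1. For $k=1$, $g>0$ and $\omega=2/(1+\sqrt g)$, the error after $N+1$ steps is at most $3\tan^2\theta_0\,e^{-N\sqrt g/5}$. With $\omega=2/(1+\sqrt\varepsilon)$, relative accuracy $\varepsilon$ takes $O(\varepsilon^{-1/2}\log(2/(\varepsilon\cos\theta_0)))$ steps, whatever the spectrum (Theorem 4.3).
2. For $k=1$ and $\lambda_2/\lambda_1\ge\zeta>1$, we find the exact worst-case convergence factor over all problems and starts, for every $\omega$ (Theorem 4.5). Write $\omega=1+e^{-2t}$. Young's parameter solves $\cosh t=\zeta$, whereas the globally optimal one solves $\cosh 2t=\zeta\cosh t$ (Corollary 1).
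3. For $k=1$ and $g>0$, the acceleration persists when each inner solve reduces its error by a factor of order $g\cos\theta_0$, independently of the final accuracy (Theorem 4.6).
4. For any $k$, computing the columns in turn from random starts reaches the minimum (1.2) within a factor $1+\varepsilon$, with high probability. This takes $O(k\varepsilon^{-1/2})$ one-column solves, up to a logarithm (Theorem 5.1). Simultaneous updates are accelerated if $g>0$ and the initial angles satisfy $\|\tan\Theta\|_F\le1/2$ (Theorem 5.2). Some restriction on the start is necessary (Proposition 1).

These bounds have the same order in $g$ and $\varepsilon$ as those for Lanczos methods and do not improve on them. What is new is that they hold for a stationary descent method with one dimensionless parameter, far outside the range of linearization.

The main difficulty is that an overrelaxed step might cancel the component along the wanted eigenvector. For $\omega=2$ the recurrence has the form of the integrable systems of Moser and Veselov [8], and it has conserved quantities analogous to Uhlenbeck's integrals of the Neumann system [7]. We show that such quantities become monotone for $\omega<2$, and that for $k=1$ one of them rules out the cancellation. Invariants of an undamped scheme have been used to build Lyapunov functions for the heavy ball method in [9, 18].

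The paper is organized as follows. Section 2 collects preliminary results. Section 3 presents the method and its monotone quantities. Section 4 treats the first eigenpair and Section 5 treats several eigenpairs. Section 6 concludes.

## 2. Preliminary results

### 2.1. Basic results about LREP

**Theorem 2.1** ([4]).

1. *There is a nonsingular $Y$ such that $K=Y\Lambda^2Y^T$ and $M=XX^T$, where $X=Y^{-T}$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.*
2. *Let $U^TV=I_k$, and let the Ritz values $\hat\lambda_1\le\dots\le\hat\lambda_k$ be the square roots of the eigenvalues of $(U^TKU)(V^TMV)$. Then $\hat\lambda_i\ge\lambda_i$.*

Scaling $K$ does not change the iteration below, so in the proofs we take $\lambda_1=1$. Put $T=\Lambda^{-1}=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. We call $Z=\Lambda Y^TU$ and $Z'=X^TV$ the *coordinates* of $U$ and $V$. They satisfy
$$U^TKU=Z^TZ,\qquad V^TMV=Z'^TZ',\qquad U^TV=Z^TTZ'.\tag{2.1}$$
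We write $Z^{(1)}$ for the first $k$ rows of $Z$ and $Z^{(2)}$ for the others. Correspondingly, $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$ and $T=\operatorname{diag}(T_1,T_2)$.

### 2.2. Canonical angles and the error

Let $\Theta(Z)$ be the diagonal matrix of canonical angles between the range of $Z$ and the span of the first $k$ unit vectors. For the coordinates of $V$, these are the angles between $V$ and the first $k$ columns of $Y$ in the $M$-inner product, as in [6]. The same holds for $U$, $X$ and $K$. We measure the error of a pair with $U^TV=I_k$ by
$$\Delta=2\sum_{i=1}^k\log\frac{\hat\lambda_i}{\lambda_i}=\log\frac{\det(Z^TZ)\det(Z'^TZ')}{\det\Lambda_1^2}.$$
Thus $\lambda_i\le\hat\lambda_i\le e^{\Delta/2}\lambda_i$. The error also controls the angles.

**Lemma 2.2.**

(i) *If $Q\in\mathbb R^{n\times k}$ has orthonormal columns, then*
$$P(Q):=\log\frac{\det(Q^T\Lambda^2Q)}{\det\Lambda_1^2}\ge g\|Q^{(2)}\|_F^2 .$$

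(ii) *We have $g\|\sin\Theta(Z)\|_2^2\le\Delta$, and likewise for $Z'$.*

*Proof.* (i) Rotate the columns so that $Q^T\Lambda^2Q$ is diagonal. By concavity of the logarithm, $\log\det(Q^T\Lambda^2Q)\ge\sum_l(QQ^T)_{ll}\log\lambda_l^2$. The weights lie in $[0,1]$ and sum to $k$. Hence $P(Q)\ge\|Q^{(2)}\|_F^2\log(\lambda_{k+1}^2/\lambda_k^2)\ge g\|Q^{(2)}\|_F^2$.

(ii) After a change of bases, $Z$ has orthonormal columns. The constraint gives $Z'^TZ'\succeq(Z^TT^2Z)^{-1}$. By the Cauchy–Binet formula,
$$e^{-\Delta}\le\frac{\det(Z^TT^2Z)}{\det T_1^2}\le1-g\bigl(1-(\det Z^{(1)})^2\bigr)\le1-g\|\sin\Theta(Z)\|_2^2.\qquad\square$$

All estimates in this paper remain valid if $g$ is replaced by a positive lower bound for it.

## 3. The overrelaxed alternating method

### 3.1. The framework

> **Algorithm 3.1** (Overrelaxed alternating minimization for LREP)
>
> Given $V_0\in\mathbb R^{n\times k}$ of rank $k$ and a parameter $\omega$:
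>
> 1. $U_1=\arg\min_{U^TV_0=I_k}\chi(U,V_0)$;
> 2. **for** $i=1,2,\dots$ **do**
> 3. $\quad V_i=(1-\omega)V_{i-1}+\omega\arg\min_{U_i^TV=I_k}\chi(U_i,V)$;
> 4. $\quad U_{i+1}=(1-\omega)U_i+\omega\arg\min_{U^TV_i=I_k}\chi(U,V_i)$;
> 5. **end for**

For $\omega=1$ this is the iteration of [6]. For every $\omega$ the subproblems split into $k$ independent columns. Line 1 needs no solve if one chooses $U_1$ first and sets $V_0=KU_1(U_1^TKU_1)^{-1}$.

A *step* is one update of $U$ or of $V$. Unless stated otherwise, $1\le\omega<2$. We put
$$\beta=\omega-1,\qquad\gamma=2-\omega=1-\beta,\qquad\text{so that}\quad 1-\beta^2=\omega\gamma .$$
Let $Z_0,Z_1,Z_2,\dots$ be the coordinates of $V_0,U_1,V_1,\dots$, and set $Z_{-1}=Z_1$. By (2.1), for $j\ge0$,
$$Z_{j+1}=\omega\,TZ_jS_j^{-2}-\beta Z_{j-1},\qquad S_j=(Z_j^TT^2Z_j)^{1/2}.\tag{3.1}$$
By induction, $Z_j^TTZ_{j-1}=I_k$. Define $Q_j=TZ_jS_j^{-1}$, which has orthonormal columns, and $D_j=Z_{j-1}S_j-Q_j$. Then
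$$Z_{j-1}S_j=Q_j+D_j,\qquad Z_{j+1}S_j=Q_j-\beta D_j,\qquad Q_j^TD_j=0,\qquad D_0=0.\tag{3.2}$$

Let $\Delta_j$ be the error of the pair $(Z_{j-1},Z_j)$, which is available after $j$ steps. Put
$$P_j=P(Q_j),\qquad L_j=\log\det(I+D_j^TD_j),\qquad L_j^+=\log\det(I+\beta^2D_j^TD_j).$$
Then (3.2) gives $\Delta_j=P_j+L_j$ and $\Delta_{j+1}=P_j+L_j^+$. By concavity, $\beta^2L_j\le L_j^+\le L_j$. Hence, whenever $\Delta_{j+1}>0$,
$$\max\{P_j,\beta^2\Delta_j\}\le\Delta_{j+1}\le\Delta_j,\qquad \frac{L_j^+}{\Delta_{j+1}}\le\frac{L_j}{\Delta_j}=:x_j\le 1.\tag{3.3}$$

### 3.2. Monotone quantities

Fix $j$ and consider the line $W(t)=\Lambda Q_j(Q_j+tD_j)^T$. It passes through $W(1)=Z_jZ_{j-1}^T$ and $W(-\beta)=Z_jZ_{j+1}^T$.

**Theorem 3.1.** *Let $1\le\omega\le2$. Each step in lines 3 and 4 of Algorithm 3.1 preserves $U^TV=I_k$ and does not increase $\chi(U,V)$. Nor does it increase any unitarily invariant norm of*
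$$K^{1/2}(I+\mathrm is\,UV^T)M^{1/2},\qquad s\in\mathbb R .$$
*For $\omega=2$, all singular values of this matrix are conserved.*

*Proof.* The constraint was checked above. By (3.2),
$$Z_{j-1}^TZ_{j-1}-Z_{j+1}^TZ_{j+1}=(1-\beta^2)S_j^{-1}D_j^TD_jS_j^{-1}\succeq0,$$
so $\chi$ does not increase. The singular values in question are those of $\Lambda+\mathrm isW(t)$, with $t=1$ before the step and $t=-\beta$ after it. Dropping the index $j$,
$$(\Lambda+\mathrm isW)(\Lambda+\mathrm isW)^*=\Lambda\bigl[I+\mathrm ist(QD^T-DQ^T)+s^2Q(I+t^2D^TD)Q^T\bigr]\Lambda .$$
Replacing $t$ by $-t$ conjugates this matrix, so the singular values are even in $t$. Each norm is therefore an even convex function of $t$. $\square$

For the convergence analysis we use one explicit quantity of this kind.

**Lemma 3.2.** *Let $g>0$. For $W\in\mathbb R^{n\times n}$ define*
$$\mathcal I(W)=\|W^{(2)}\|_F^2+\sum_{i\le k<l}\frac{(\sigma_iW_{il}-\sigma_lW_{li})^2}{\sigma_i^2-\sigma_l^2},$$
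*and let $E_j=\mathcal I(Z_jZ_{j-1}^T)$. Then $\mathcal I(W^T)=\mathcal I(W)$, and*
$$\|\Lambda_2Q_j^{(2)}\|_F^2\le E_j,\qquad E_{j+1}=\beta^2E_j+(1-\beta^2)\|\Lambda_2Q_j^{(2)}\|_F^2\le E_j.\tag{3.4}$$
*The first inequality is an equality for $j=0$.*

*Proof.* For $i\le k<l$, the terms containing $W_{il}$ or $W_{li}$ add up to
$$\frac{\sigma_i^2(W_{il}^2+W_{li}^2)-2\sigma_i\sigma_lW_{il}W_{li}}{\sigma_i^2-\sigma_l^2}.$$
This proves the symmetry, and so $E_{j+1}=\mathcal I(W(-\beta))$. Moreover,
$$\mathcal I(W(t))=\|\Lambda_2Q^{(2)}\|_F^2+t^2\Bigl(\|\Lambda_2Q^{(2)}D^T\|_F^2+\sum_{i\le k<l}\frac{(QD^T-DQ^T)_{il}^2}{\sigma_i^2-\sigma_l^2}\Bigr).$$
Compare $t=1$ with $t=-\beta$. $\square$

The next identity will convert monotonicity into a rate.

**Lemma 3.3.** *Suppose that all $Q_j^{(1)}$ are nonsingular. Put $p_j=-(Q_j^{(1)})^{-1}D_j^{(1)}$ and*
$$a_j=L_j-\log|\det(I-p_j)|,\qquad b_j=L_j^+-\log|\det(I+\beta p_j)|.$$
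*Then $\Delta_{j+1}=b_j+a_{j+1}$. Consequently, if $\Delta_{N+1}>0$,*
$$N=\sum_{j=1}^N\Bigl(\frac{a_j}{\Delta_j}+\frac{b_j}{\Delta_{j+1}}\Bigr)-\frac{b_N}{\Delta_{N+1}}.\tag{3.5}$$

*Proof.* Take determinants of the first $k$ rows in (3.2), and use $Q_j^{(1)}S_j=T_1Z_j^{(1)}$. This gives
$$\det Z_{j+1}^{(1)}\det S_j^2=\det T_1\det Z_j^{(1)}\det(I+\beta p_j),$$
$$\det Z_j^{(1)}\det S_{j+1}^2=\det T_1\det Z_{j+1}^{(1)}\det(I-p_{j+1}).$$
Hence $\det S_j^2\det S_{j+1}^2\det\Lambda_1^2=\det(I+\beta p_j)\det(I-p_{j+1})$. Also by (3.2),
$$\det(Z_{j+1}^TZ_{j+1})=e^{L_j^+}/\det S_j^2,\qquad\det(Z_j^TZ_j)=e^{L_{j+1}}/\det S_{j+1}^2 .$$
The first claim follows. Divide it by $\Delta_{j+1}$, sum over $0\le j<N$, and use $b_0=0$. $\square$

## 4. Convergence analysis for the first eigenpair

In this section $k=1$. We write $z_j,q_j,d_j$ for $Z_j,Q_j,D_j$, and $z(l)$ for the $l$th entry of a vector $z$. The only assumption on the start is $\theta_0:=\Theta(z_0)<\pi/2$.

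### 4.1. A global accelerated bound

Assume for now that $g>0$. Put
$$R_j=e^{\Delta_j}=\|z_jz_{j-1}^T\|_F^2,\qquad F_j=R_j-E_j,\qquad c_j=q_j(1)^2,\qquad y_j=\|d_j\|^2 .$$
Given $q=q_j$ with $q(1)\ne0$, define a linear form and a quadratic form on the vectors $d\perp q$ by
$$p(d)=-\frac{d(1)}{q(1)},\qquad\kappa(d)=p(d)^2+\sum_{l\ge2}\frac{\sigma_l^2}{1-\sigma_l^2}\bigl(d(l)+p(d)q(l)\bigr)^2 .$$
Then $p_j=p(d_j)$. We write $\kappa_j=\kappa(d_j)$.

**Lemma 4.1.** *We have $0<c_0=F_1\le F_2\le\cdots$, $F_j\le c_j\le1$, and*
$$F_j=c_j(1-\kappa_j),\qquad F_{j+1}=c_j(1-\beta^2\kappa_j),\qquad R_1/F_1=\sec^2\theta_0.\tag{4.1}$$
*For every $d\perp q_j$,*
$$p(d)^2\le(1-e^{-P_j})\kappa(d),\qquad g\kappa(d)\le p(d)^2+(1-g)\|d\|^2.\tag{4.2}$$
*Moreover $\kappa_j<1$, and*
$$p_j^2\le-\log(1-p_j^2)\le\kappa_jP_j,\qquad g\kappa_j\le\kappa_jP_j+L_j.\tag{4.3}$$

*Proof.* Let $d\perp q$ and $W=\Lambda q(q+d)^T$. Since $\|q(1)d-d(1)q\|^2=q(1)^2\|d\|^2+d(1)^2$, we get
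$$\|W\|_F^2-\mathcal I(W)=q(1)^2-d(1)^2-\sum_{l\ge2}\frac{\sigma_l^2}{1-\sigma_l^2}\bigl(q(1)d(l)-d(1)q(l)\bigr)^2 .$$
This equals $F_j$ for $d=d_j$. By the symmetry of $\mathcal I$, it equals $F_{j+1}$ for $d=-\beta d_j$. Therefore $F_j\le F_{j+1}\le c_j$. Also $F_1=c_0=z_0(1)^2/\|Tz_0\|^2>0$ and $R_1=\|z_0\|^2/\|Tz_0\|^2$. So all $c_j$ are positive, (4.1) holds, and $\kappa_j<1$.

The vector $d+p(d)q$ has first entry $0$, inner product $p(d)$ with $q$, and squared norm $\|d\|^2+p(d)^2$. Since $\sum_lq(l)^2(1-\sigma_l^2)/\sigma_l^2=e^{P_j}-1$, the Cauchy–Schwarz inequality gives $p^2\le(e^{P_j}-1)(\kappa-p^2)$. Since $\sigma_l^2\le1-g$ for $l\ge2$, we also have $\kappa-p^2\le\frac{1-g}{g}(\|d\|^2+p^2)$. These are the inequalities (4.2).

By (4.2) and convexity, $1-p_j^2\ge1-\kappa_j+\kappa_je^{-P_j}\ge e^{-\kappa_jP_j}$. Finally, $g\kappa_j(1+y_j)\le g(\kappa_j+y_j)\le p_j^2+y_j$. Hence $g\kappa_j\le p_j^2+y_j/(1+y_j)\le\kappa_jP_j+L_j$. $\square$

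In particular $c_j\ge c_0$, so the wanted component is never lost.

**Lemma 4.2.** *If $\Delta_{j+1}>0$, then*
$$\frac{a_j}{\Delta_j}+\frac{b_j}{\Delta_{j+1}}\le2x_j+\kappa_j+\gamma\sqrt{\frac{\kappa_j}{\Delta_j}},\qquad-\sqrt{\frac{\kappa_j}{\Delta_j}}\le\frac{b_j}{\Delta_{j+1}}\le1+\sqrt{\frac{\kappa_j}{\Delta_j}} .$$

*Proof.* Put $s=|p_j|<1$. By (3.3) and (4.3),
$$\max\{s/\Delta_j,\ \beta s/\Delta_{j+1}\}\le\sqrt{\kappa_j/\Delta_j}.\tag{4.4}$$
In the first claim, the terms $L_j$ and $L_j^+$ contribute at most $2x_j$. We bound the remaining terms in two cases.

- If $p_j\ge0$, use $\Delta_{j+1}\le\Delta_j$ and $\log(1+\beta s)\ge\beta\log(1+s)$. They are at most $[-\log(1-s^2)+\gamma\log(1+s)]/\Delta_j$.
- If $p_j<0$, use $\beta^2\Delta_j\le\Delta_{j+1}$ and $\log(1-\beta s)\ge\beta\log(1-s)$. They are at most $\beta[-\log(1-s^2)+\gamma\log(1+s)]/\Delta_{j+1}$.

In both cases (4.3) and (4.4) give the claim. The second claim follows from (4.4) and $-\beta s\le b_j\le L_j^++\beta(\kappa_jP_j+s)$. $\square$

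Define
$$r(\delta)=\frac{\omega(2-\omega)\,\delta}{4\delta+(2-\omega)^2}.$$

**Theorem 4.3.** *Let $k=1$, $\theta_0<\pi/2$, $1\le\omega<2$ and $N\ge0$.*

(i) *If $g>0$, then $\Delta_{N+1}\le3\tan^2\theta_0\,e^{-r(g)N}$.*

(ii) *For every $\delta>0$, with no assumption on the gap, $\Delta_{N+1}\le\max\{\delta,\ 3\tan^2\theta_0\,e^{-r(\delta)N}\}$.*

*If $0<\delta\le1$ and $\omega=2/(1+\sqrt\delta)$, then $r(\delta)\ge\sqrt\delta/5$.*

*Proof.* The iterates depend continuously on $T$, so it suffices to prove (ii) for $g>0$. In case (i), put $\delta=g$ and assume $\Delta_{N+1}>0$. In case (ii), assume $\Delta_{N+1}>\delta$. In both cases, for $j\le N$,
$$\kappa_j/\Delta_j\le\min\{1,\ x_j+\kappa_j\}/\delta .$$
In case (i) this follows from (4.3), and in case (ii) from $\Delta_j>\delta$. Let $\Gamma=\sum_{j=1}^N(x_j+\kappa_j)$. By (3.5), Lemma 4.2 and the Cauchy–Schwarz inequality,
$$N\le2\Gamma+\gamma\sqrt{N\Gamma/\delta}+\delta^{-1/2}.\tag{4.5}$$
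The middle term is at most $N/2+\gamma^2\Gamma/(2\delta)$. Since $2r(\delta)\le\sqrt\delta$, we obtain
$$\omega\gamma\,\Gamma\ge r(\delta)(N-2\delta^{-1/2})\ge r(\delta)N-1 .$$

Next, by concavity of $1-e^{-t}$,
$$R_j-R_{j+1}=\omega\gamma R_j(1-e^{-L_j})\ge\omega\gamma\,x_j(R_j-1).$$
By (4.1), $\log(F_{j+1}/F_j)=\int_{\beta^2\kappa_j}^{\kappa_j}(1-t)^{-1}dt\ge\omega\gamma\kappa_j$. Therefore
$$\Delta_{N+1}\le\frac{R_{N+1}-1}{F_{N+1}}\le\frac{R_1-1}{F_1}e^{-\omega\gamma\Gamma}\le\tan^2\theta_0\,e^{1-r(\delta)N}.$$
For the stated $\omega$, we have $r(\delta)=\sqrt\delta/(1+(1+\sqrt\delta)^2)$. $\square$

**Remark 1.** Any $\omega$ for which $2-\omega$ is within a constant factor of $\sqrt g$ gives acceleration. In (ii), $\omega$ can be chosen from the requested accuracy alone. With $K=I$ the theorem applies to the symmetric positive definite eigenvalue problem.

### 4.2. The exact global convergence factor

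Fix $\zeta>1$, and in this subsection put $g=1-\zeta^{-2}$. Let
$$\mathcal E_N=\sup\frac{\Delta_N}{\tan^2\theta_0},$$
where the supremum is over all $n$, all $K,M$ with $\lambda_2/\lambda_1\ge\zeta$, and all starts with $0<\theta_0<\pi/2$. Thus $\mathcal E_N$ is the best constant in a bound of the type of Theorem 4.3(i).

Let $\nu<1$ be the largest modulus of a root of the first equation below, and let $\mu>1$ be the larger root of the second:
$$\nu^2-\omega\zeta^{-1}\nu+\beta=0,\qquad\mu^2-\omega\zeta\mu+\beta=0.\tag{4.6}$$
The number $\nu^2$ is Young's local factor. The number $\mu$ describes the escape from the second eigenvector. The main task is to show that, up to factors subexponential in $N$, no spectrum and no start delay the escape more than this.

Put $w_j=z_j/z_j(1)$ and $\pi_j=z_j(1)z_{j+1}(1)$. By (3.2),
$$\pi_j=c_j(1+\beta p_j)=c_{j+1}(1-p_{j+1})>0 .$$
Eliminating $S_j$ from (3.1) by means of its first entry gives
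$$w_{j+1}-Tw_j=-\beta_j(w_{j-1}-Tw_j),\qquad\beta_j=\beta\frac{\pi_{j-1}}{\pi_j}=\beta\frac{1-p_j}{1+\beta p_j}.\tag{4.7}$$

**Lemma 4.4.** *Let*
$$G_j=\sum_{l\ge2}\frac{q_j(l)\,(d_j(l)+p_jq_j(l))}{1-\sigma_l^2}.$$
*Then $G_0=0$, $G_j^2\le\kappa_j/g$, and*
$$G_{j+1}-\beta G_j=F_{j+1}/\pi_j-\pi_j.\tag{4.8}$$

*Proof.* Write $(1-\sigma_l^2)^{-1}=1+\sigma_l^2/(1-\sigma_l^2)$ and apply the Cauchy–Schwarz inequality twice. This gives
$$|G_j|\le|p_j|+\sqrt{(1-g)/g}\,\sqrt{\kappa_j-p_j^2}\le\sqrt{\kappa_j/g}.$$
Abbreviate $\sigma=\sigma_l$, $w=w_j(l)$ and $w'=w_{j+1}(l)$. By (3.2) and (4.7),
$$G_{j+1}=\pi_j\sum_{l\ge2}\frac{\sigma w'(w-\sigma w')}{1-\sigma^2},\qquad\beta G_j=\pi_j\sum_{l\ge2}\frac{\sigma w(\sigma w-w')}{1-\sigma^2}.$$
Evaluating $\|W\|_F^2-\mathcal I(W)$ at $W=\pi_jw_{j+1}w_j^T$ gives
$$F_{j+1}=\pi_j^2\Bigl(1+\sum_{l\ge2}\frac{2\sigma ww'-\sigma^2(w^2+w'^2)}{1-\sigma^2}\Bigr).$$
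Comparing these formulas proves (4.8). $\square$

**Theorem 4.5.** *For $k=1$, $\zeta>1$ and $1\le\omega<2$,*
$$\lim_{N\to\infty}\mathcal E_N^{1/N}=\varrho(\omega):=\max\{\nu^2,\mu^{-2}\}.$$

*Proof.* For the upper bound, fix $\mu'\in(1,\mu)$ and $\nu'\in(\nu,1)$. The small number $\eta\in(0,1/16]$ and the constants $C$ below depend only on $\omega,\zeta,\mu',\nu'$. We follow the increasing sequence $F_j$ through three ranges.

*Step 1: $F_j\le\eta$.* Put $m_j=(F_{j+1}/F_j)^{1/2}\ge1$ and $A_j=F_j/\pi_{j-1}>0$. By (4.1),
$$\kappa_j=\frac{m_j^2-1}{m_j^2-\beta^2},\qquad A_j=\frac{1-\kappa_j}{1-p_j},\qquad A_{j+1}=\frac{m_j^2(1-\kappa_j)}{1+\beta p_j}.$$
Since $\beta(1-p_j)+(1+\beta p_j)=\omega$, the Cauchy–Schwarz inequality eliminates $p_j$:
$$\beta A_j+\mu^2A_{j+1}\ge\frac{(1-\kappa_j)(\beta+\mu m_j)^2}{\omega}=\gamma\,\frac{(\beta+\mu m_j)^2}{m_j^2-\beta^2}.$$
On the other hand, summing (4.8) gives
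$$\sum_{j=1}^{N+1}A_j=G_{N+1}+\gamma\sum_{j=1}^NG_j+\sum_{j=0}^N\pi_j .$$
Together with $G_j\le\sqrt{\kappa_j/g}$, these two relations yield
$$\gamma\sum_{j=1}^N\psi(m_j)\ge-g^{-1/2}-\sum_{j=0}^N\pi_j,\tag{4.9}$$
where
$$\psi(m)=\sqrt{\frac{m^2-1}{g(m^2-\beta^2)}}-\frac{(\beta+\mu m)^2}{(\beta+\mu^2)(m^2-\beta^2)} .$$

Both $(1-\beta^2)/(m^2-\beta^2)$ and $(\beta+\mu m)^2/(m^2-\beta^2)$ are power series in $1/m$ with nonnegative coefficients. They are therefore convex and nonincreasing in $\log m$. Hence $\psi$ is concave and strictly increasing in $\log m$ for $m\ge1$. By (4.6), $g(\beta+\mu^2)^2=(\mu^2-1)(\mu^2-\beta^2)$, which means that $\psi(\mu)=0$.

Suppose that $F_{N+1}\le\eta$. Then (4.1) gives $\pi_j\le\omega c_j\le F_{j+1}/\gamma\le\eta/\gamma$ for $j\le N$. By (4.9) and Jensen's inequality,
$$\psi\bigl((F_{N+1}/F_1)^{1/(2N)}\bigr)\ge-\frac1{\gamma\sqrt g\,N}-\frac{2\eta}{\gamma^2}.$$
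If $\eta$ is small and $N\ge C$, the right side exceeds the negative number $\psi(\mu')$. In that case $\mu'^{2N}\le1/F_1$. So $F_j>\eta$ for some $j\le C+\log(1/F_1)/(2\log\mu')$.

*Step 2: from $\eta$ to $1-\eta$.* Once $F_j>\eta$, the inequalities $\log(F_{i+1}/F_i)\ge\omega\gamma\kappa_i$ and $F_i\le1$ give $\sum_{i\ge j}\kappa_i\le\log(1/\eta)/(\omega\gamma)$. For any $\eta'>0$, we thus find an index $i$ with $\kappa_i,\kappa_{i+1}\le\eta'$ within a number of steps that depends only on $\omega,\eta,\eta'$. At this index $p_i$, $G_i$ and $G_{i+1}$ are $O(\sqrt{\eta'})$. Hence $A_{i+1}=1+O(\sqrt{\eta'})$ and $\pi_i=F_i+O(\sqrt{\eta'})$, and (4.8) gives $1-F_i=O(\sqrt{\eta'})$. Choosing $\eta'$ small, we see that the first index $j_0\ge1$ with $F_{j_0}\ge1-\eta$ satisfies
$$\mu'^{2j_0}\le C/F_1.\tag{4.10}$$

*Step 3: $F_j\ge1-\eta$.* For $j\ge j_0$ we have $c_j\ge1-\eta$ and $p_j^2\le\kappa_j\le\eta$. So $\pi_{j-1}\in[1/2,2]$ and $\beta_j=\beta+O(\sqrt\eta)$. Put $\tau_j=\sum_{l\ge2}(w_j(l)^2+w_{j-1}(l)^2)$. We have
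$$R_j=\pi_{j-1}^2\|w_j\|^2\|w_{j-1}\|^2,\qquad|1/\pi_{j-1}-1|=|w_j^TTw_{j-1}-1|\le\tau_j/2 .$$
It follows that $\tau_{j_0}\le4R_1$ and $\Delta_j\le3\tau_j$.

By (4.7), the pair $(w_j(l),w_{j-1}(l))$ is advanced by the matrix $B(\sigma_l,\beta_j)$, where
$$B(\sigma,b)=\begin{bmatrix}(1+b)\sigma&-b\\1&0\end{bmatrix}.$$
For $0\le\sigma\le1/\zeta$, the spectral radius of $B(\sigma,\beta)$ is at most $\nu$. Its Schur form gives $\|B(\sigma,\beta)^m\|_2\le\nu^m+3m\nu^{m-1}$. Fix $m$ such that this bound is less than $\nu'^m$. For small $\eta$, every product of $m$ consecutive matrices $B(\sigma_l,\beta_j)$ with $j\ge j_0$ then has norm at most $\nu'^m$. Thus
$$\Delta_N\le C\tau_{j_0}\nu'^{2(N-j_0)},\qquad N\ge j_0.\tag{4.11}$$

Put $\varrho'=\max\{\nu'^2,\mu'^{-2}\}$. Then $\Delta_N\le CR_1\varrho'^{N-j_0}$ for all $N$, since $\Delta_N\le R_1$ covers the case $N<j_0$. By (4.10) and (4.1), $\Delta_N\le C\sec^2\theta_0\,\varrho'^N$. If $\tan^2\theta_0>\eta$, we may replace $\sec^2\theta_0$ by $\tan^2\theta_0$ after enlarging $C$. Otherwise $j_0=1$ and $\tau_1\le2\tan^2\theta_0$, and we use (4.11) directly. Hence $\mathcal E_N\le C\varrho'^N$.

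*Step 4: lower bounds.* Take $T=\operatorname{diag}(1,1/\zeta)$.

First let $z_0=(1,h)^T$, and let $h\to0$ with $N$ fixed. By (4.7), $w_j(2)/h\to\ell_j$, where $\ell_0=1$, $\ell_1=1/\zeta$ and $\ell_{j+1}=\omega\ell_j/\zeta-\beta\ell_{j-1}$. Therefore
$$\mathcal E_N\ge\ell_N^2+\ell_{N-1}^2-2\ell_N\ell_{N-1}/\zeta\ge(1-1/\zeta)(\ell_N^2+\ell_{N-1}^2).$$
The $N$th root of the right side tends to $\nu^2$. This is clear if the two characteristic roots have equal modulus. Otherwise the smaller root is below $\omega/(2\zeta)<\ell_1/\ell_0$, so the larger root occurs in $\ell_j$.

Next let $z_0=(h,1)^T$ and $s_j=z_j(1)/z_j(2)$, so that $s_1=\zeta h$. The map $(s_j,s_{j-1})\mapsto(s_{j+1},s_j)$ is smooth near its fixed point $0$. Repeating the derivation of (4.7) with the second entry shows that its Jacobian there is $B(\zeta,\beta)$, whose spectral radius is $\mu$. For $\mu''>\mu$, the map therefore expands a suitable norm by at most $\mu''$ near $0$. Hence there is $h_0>0$, independent of $N$, such that $h=h_0\mu''^{-N}$ gives $|s_N|\le1$. Then $\Delta_N\ge g/2$ by Lemma 2.2(ii), while $\tan\theta_0=1/h$. So $\mathcal E_N\ge\tfrac12gh_0^2\mu''^{-2N}$. $\square$

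**Corollary 1.** *Let $t_*,t_Y>0$ solve $\cosh2t_*=\zeta\cosh t_*$ and $\cosh t_Y=\zeta$. The factor $\varrho$ of Theorem 4.5 has the unique minimizer*
$$\omega_*=1+e^{-2t_*},\qquad\text{with}\quad\varrho(\omega_*)=e^{-2t_*}.$$
*Moreover $t_Y/\sqrt3\le t_*<t_Y$, and $t_*/t_Y\to1/\sqrt3$ as $\zeta\to1$.*

*Proof.* Write $\beta=e^{-2t}$. By (4.6), $\nu^2\ge\beta$, with equality when $\cosh t\le\zeta$. Also $\mu^{-2}=\beta$ exactly when $\cosh2t=\zeta\cosh t$. Since $\cosh2t>\cosh^2t$, we have $t_*<t_Y$. So $\nu^2=\mu^{-2}=\beta$ at $\omega_*$.

For $\omega>\omega_*$ we have $\varrho\ge\beta>e^{-2t_*}$. For $\omega<\omega_*$ we have $\varrho\ge\mu^{-2}>e^{-2t_*}$, because $d\mu/d\beta=(\zeta\mu-1)/(2\mu-\omega\zeta)>0$.

Convexity of $\cosh\sqrt x$ gives
$$2\cosh2t\le\cosh((\sqrt3+1)t)+\cosh((\sqrt3-1)t)=2\cosh t\cosh(\sqrt3t).$$
Hence $t_Y\le\sqrt3\,t_*$. The limit follows by Taylor expansion. $\square$

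**Remark 2.** Young's parameter is $1+e^{-2t_Y}=2/(1+\sqrt g)$. Its local factor $e^{-2t_Y}$ is also the factor, per solve, in the Chebyshev bound for the Lanczos method applied to $(KM)^{-1}$. By Theorem 4.5 its global factor is larger: as $\zeta\to1$, only the fraction $\sqrt2-1\approx0.414$ of the exponent remains. The parameter $\omega_*$ raises this fraction to $1/\sqrt3\approx0.577$.

### 4.3. Inexact solution of the subproblems

We now solve the subproblems in lines 3 and 4 by the projected conjugate gradient method of [6], started at the current vector $u$. We assume that it replaces the minimizer $u^*$ by a feasible $\tilde u$ with
$$\|\tilde u-u^*\|_K\le\eta\|u-u^*\|_K,\tag{4.12}$$
and likewise for $v$ in the $M$-norm. Line 1 remains exact, which needs no solve as noted in Section 3.1.

**Theorem 4.6.** *There are absolute constants $\alpha,C>0$ with the following property. If $k=1$, $g>0$, $\theta_0<\pi/2$, $\omega=2-\sqrt g/2$, and (4.12) holds with $\eta\le\alpha g\cos\theta_0$, then*
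$$\Delta_{N+1}\le C\tan^2\theta_0\,e^{-N\sqrt g/C}.$$

*Proof.* Here $g=4\gamma^2$ and $\beta\ge1/2$. We take $\alpha$ small, and all $O$-terms have absolute constants. We may assume $\Delta_{N+1}>0$. In (3.2), $\beta d_j$ is replaced by $d^+=\beta d_j+f$, where $f\perp q_j$ and $\|f\|\le2\eta\|d_j\|$. Lemma 3.3 and (4.1) hold with the same replacement. The estimates (4.3) and Lemma 4.2 apply to an exact step from any pair with $F_j>0$.

Since $\|d^+\|^2\le(1-\gamma/2)y_j$, we have
$$R_j-R_{j+1}\ge\tfrac\gamma2e^{P_j}y_j\ge\tfrac\gamma2\max\{y_j,\ x_j(R_j-1)\}.\tag{4.13}$$
In particular $\sum_jy_j\le2R_1/\gamma$.

Assume inductively that $F_j\ge F_1/2$, so that $c_j\ge F_1/2$. Since $f\perp q_j$, we have $p(f)^2+\|f\|^2\le\|f\|^2/c_j$. By (4.2) and $\cos^2\theta_0=F_1/R_1$,
$$c_j\kappa(f)\le16\alpha^2\gamma^2F_1y_j/R_1.\tag{4.14}$$
Convexity gives $\kappa(d^+)\le\beta\kappa_j+\kappa(f)/\gamma$. Hence
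$$F_{j+1}\ge F_j+\gamma c_j\kappa_j-16\alpha^2\gamma F_1y_j/R_1 .$$
The subtracted terms sum to at most $32\alpha^2F_1$, which closes the induction.

Next,
$$y_j/R_1\le y_j/R_j=e^{-P_j}(1-e^{-L_j})\le\min\{x_j,L_j\}.$$
So $F_{j+1}/F_j\ge1+\gamma\kappa_j-32\alpha^2\gamma x_j$. With (4.13), this shows that $\log((R_j-1)/F_j)$ decreases by at least $\gamma(x_j+\kappa_j)/4$ in each step. Thus $\Delta_{N+1}\le\tan^2\theta_0\,e^{-\gamma\Gamma/4}$, with $\Gamma$ as in Theorem 4.3.

It remains to bound $\Gamma$ from below. By (4.2) and (4.14), $|p(f)|\le6\alpha\gamma\min\{1,\Delta_j\}$, while $1+\beta p_j\ge\gamma$. Let $\bar b$ and $\bar\Delta\ge\Delta_j/4$ be the values of $b_j$ and $\Delta_{j+1}$ that an exact step would give. Then $b_j=\bar b+O(\alpha)\bar\Delta$ and $\Delta_{j+1}=(1+O(\eta))\bar\Delta$. By Lemma 4.2, $|\bar b|/\bar\Delta\le1+g^{-1/2}$. Therefore $b_j/\Delta_{j+1}=\bar b/\bar\Delta+O(\alpha)$. So (4.5) holds with $\delta=g$ and an extra term $O(\alpha)N$. This gives $\Gamma\ge N/C-Cg^{-1/2}$, and the theorem follows. $\square$

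**Remark 3.** Suppose that the preconditioned $K$ and $M$ have condition numbers at most $\varkappa$. Restriction to a constraint space does not increase them. Hence $O(\sqrt\varkappa\log(2/(g\cos\theta_0)))$ inner iterations per step suffice, regardless of the final accuracy. An analysis of inexact inner solves for unrelaxed alternating least squares is given in [15].

## 5. Convergence analysis for several eigenpairs

In this section all subproblems are solved exactly.

### 5.1. One column at a time

The column subproblems of PPCG already contain the constraints needed for deflation. This suggests computing one vector at a time, as is done for the singular value decomposition in [2].

> **Algorithm 5.1** (Column-wise overrelaxation)
>
> For $i=1,\dots,k$:
>
> 1. Put $\mathcal U_i=\{v_1,\dots,v_{i-1}\}^\perp$ and $\mathcal V_i=\{u_1,\dots,u_{i-1}\}^\perp$.
> 2. Starting from a standard Gaussian vector in $\mathcal V_i$, run $N+1$ steps of Algorithm 3.1 with one column, restricted to $u\in\mathcal U_i$ and $v\in\mathcal V_i$.
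> 3. Update $u$ once more with $\omega=1$.
> 4. Set $(u_i,v_i)=(su,v/s)$, with $s>0$ chosen so that $u_i^TKu_i=v_i^TMv_i$.

**Theorem 5.1.** *Let $0<\varepsilon,\vartheta<1$, $\omega=2/(1+\sqrt\varepsilon)$ and*
$$N\ge\frac5{\sqrt\varepsilon}\log\frac{24\,nk^3\operatorname{cond}(M)}{\varepsilon\vartheta^3}.$$
*Then the output of Algorithm 5.1 satisfies $U^TV=I_k$. With probability at least $1-\vartheta$, we have $u_i^TKu_i\le(1+\varepsilon)\lambda_i$ for all $i$, and hence*
$$\chi(U,V)\le(1+\varepsilon)\sum_{i=1}^k\lambda_i .$$
*No gap is assumed.*

*Proof.* Biorthogonality holds by construction. Assume inductively that $Ku_l$ is a multiple of $v_l$ for $l<i$. Then $K\mathcal U_i=\mathcal V_i$, so $u^Tv$ is a nondegenerate pairing of these spaces. In dual bases, the restricted problem is a positive definite LREP, and line 2 is Algorithm 3.1 for that problem. Line 3 returns $u=K^{-1}v/(v^TK^{-1}v)\in\mathcal U_i$, which closes the induction. By the Courant–Fischer theorem, the smallest positive eigenvalue $\lambda'$ of the restricted problem satisfies
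$$\lambda'^2=\min_{0\ne v\in\mathcal V_i}\frac{v^TMv}{v^TK^{-1}v}\le\lambda_i^2 .$$
This holds however inaccurate the earlier columns are.

Condition on the earlier columns. Let $v_*$ be a minimizer with $v_*^TMv_*=1$, and let $v$ be the Gaussian start. Then $\cos^2\theta_0=(v_*^TMv)^2/(v^TMv)$. The normal variable $v_*^TMv$ has variance at least $\|v_*\|^{-2}\ge\lambda_{\min}(M)$, and $\mathbb E\,v^TMv\le n\lambda_{\max}(M)$. Put $h=\vartheta/(2k)$. With probability at least $1-2h$, both $(v_*^TMv)^2\ge h^2\lambda_{\min}(M)$ and $v^TMv\le n\lambda_{\max}(M)/h$ hold. Then $\tan^2\theta_0\le n\operatorname{cond}(M)/h^3$, and Theorem 4.3(ii) gives error at most $\varepsilon$. Lines 3 and 4 do not increase the error. Hence $u_i^TKu_i\le e^{\varepsilon/2}\lambda'\le(1+\varepsilon)\lambda_i$. A union bound over $i$ completes the proof. $\square$

### 5.2. All columns together

**Theorem 5.2.** *Let $g>0$, $1\le\omega<2$ and $t_0:=\|\tan\Theta(Z_0)\|_F\le1/2$. Then Algorithm 3.1 with $k$ columns satisfies*
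$$\Delta_{N+1}\le3t_0^2\,e^{-r(g)N/3}.$$

*Proof.* Assume $\Delta_{N+1}>0$. Since $S_0^2\succeq(Z_0^{(1)})^TT_1^2Z_0^{(1)}$, we have
$$E_0=\|Z_0^{(2)}S_0^{-1}\|_F^2\le\lambda_k^2t_0^2,\qquad\Delta_1=P_0\le\log\det(I+\tan^2\Theta(Z_0))\le t_0^2 .$$
By (3.4), $\|Q_j^{(2)}\|_F\le1/2$ for all $j$. Hence Lemma 3.3 applies.

Since $L_j\le1/4$, the eigenvalues of $I+D_j^TD_j$ are at most $4/3$. Therefore
$$\|D_j\|_F^2\le\tfrac43L_j,\qquad L_j-L_j^+\ge\tfrac34\omega\gamma L_j .$$
The second inequality gives $\Delta_{N+1}\le t_0^2e^{-3\omega\gamma\Gamma/4}$, where now $\Gamma=\sum_{j=1}^Nx_j$.

Since $Q_j^TD_j=0$, we can write $p_j=-C_jD_j$ with $C_j=(Q_j^{(1)})^{-1}(I-Q_jQ_j^T)^{(1)}$. Here $C_jC_j^T=((Q_j^{(1)})^TQ_j^{(1)})^{-1}-I$, so $\|C_j\|_F^2=\|\tan\Theta(Q_j)\|_F^2\le\frac43\|Q_j^{(2)}\|_F^2$. By Lemma 2.2(i), the nuclear norm $s$ of $p_j$ satisfies
$$s^2\le2\|Q_j^{(2)}\|_F^2L_j\le\min\{L_j/2,\ 2P_jL_j/g\}.$$
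In particular $s<1/2$, and so $|\log\det(I+tp_j)-t\operatorname{tr}p_j|\le t^2s^2$ for $|t|\le1$.

Put $m=\max\{1/\Delta_j,\ \beta/\Delta_{j+1}\}$. By (3.3), $sm\le\sqrt{2x_j/g}$ and $|1/\Delta_j-\beta/\Delta_{j+1}|\le\gamma m$. Hence
$$\frac{a_j}{\Delta_j}+\frac{b_j}{\Delta_{j+1}}\le2x_j+\frac{2s^2}{\Delta_j}+\gamma sm\le3x_j+\gamma\sqrt{2x_j/g}.$$
Also $-b_j/\Delta_{j+1}\le\beta s/\Delta_{j+1}\le\sqrt{2/g}$. So (3.5) gives
$$N\le3\Gamma+\gamma\sqrt{2N\Gamma/g}+\sqrt{2/g}.$$
As before, this implies $(6+2\gamma^2/g)\Gamma\ge N-2\sqrt{2/g}$. Therefore $\frac34\omega\gamma\Gamma\ge\frac38r(g)N-1$. $\square$

**Corollary 2.** *Let $g>0$. Run Algorithm 5.1 as in Theorem 5.1 with accuracy $g/(10k)$. Then run Algorithm 3.1 from $V_0=M^{-1}U$ with $\omega=2/(1+\sqrt g)$. With probability at least $1-\vartheta$, for every $0<\varepsilon<1$ the error falls below $\varepsilon$ after*
$$O\Bigl(\frac{k^{3/2}}{\sqrt g}\log\frac{n\operatorname{cond}(M)}{g\vartheta}+\frac k{\sqrt g}\log\frac1\varepsilon\Bigr)$$
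*one-column solves in total.*

*Proof.* Since $Ku_i$ is a multiple of $v_i$, the normalized coordinates of $u_1,\dots,u_k$ form a matrix $Q$ with orthonormal columns. It satisfies $(Q^T\Lambda^2Q)_{ii}=(u_i^TKu_i)^2$. By Hadamard's inequality, $P(Q)\le g/5$. Lemma 2.2(i) gives $\|Q^{(2)}\|_F^2\le1/5$, and so $\|\tan\Theta(Q)\|_F\le1/2$. The coordinates of $V_0$ are $TQ$, and multiplication by $T$ does not increase this norm. Apply Theorem 5.2. $\square$

For $\omega=1$ and $g>0$, the block iteration converges whenever all initial angles are less than $\pi/2$. By Theorem 4.3, overrelaxation retains this property for one column. It does not retain it for two.

**Proposition 1.** *Let $1<\omega<2$ and $\omega^2\ne\omega+1$. There are a problem with $n=4$, $k=2$, $g>0$ and a start with $\|\sin\Theta(Z_0)\|_2<1$ for which $\Delta_j$ in Algorithm 3.1 does not tend to $0$.*

*Proof.* We first find a start with singular $Z_0^{(1)}$ and $E_4<\lambda_3^2$. Fix $\tau\in(\beta,1)$, and put $a=(1,1)^T/\sqrt2$ and $a'=(1,-1)^T/\sqrt2$. For small $s>0$, let
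$$T=\operatorname{diag}(1,\tfrac12,s^2,\tau s^2),\qquad TZ_0=\begin{bmatrix}a&0\\ sa'&a\end{bmatrix}.$$
Put $\delta_1=3/5$, $\delta_2=(1-\tau^2)/(1+\tau^2)$ and $n_i=1+\omega^2\delta_i^2$. Then $Z_1=TZ_0\operatorname{diag}((1+s^2)^{-1},1)$. Up to terms $O(s^2)$, (3.1) gives
$$TZ_2=\begin{bmatrix}a+\omega\delta_1a'&-s\omega\delta_2(a+\delta_1a')\\-s\beta a'&a+\omega\delta_2a'\end{bmatrix},$$
$$Z_3^{(1)}=[a,\ a']\begin{bmatrix}1-\beta\omega^2\delta_1^2&1-\omega\delta_1^2\\ \omega^2\delta_1&(\omega+1)\delta_1\end{bmatrix}\operatorname{diag}\Bigl(\frac1{n_1},\frac{s\beta\omega^2\delta_2}{n_1n_2}\Bigr).$$
The middle matrix has determinant $\delta_1n_1(1+\omega-\omega^2)\ne0$. So the leading $2\times2$ minor of $TZ_3$ has exact order $s$. Since $Z_3$ is bounded, all its other $2\times2$ minors are $O(s^2)$. Hence $Q_3^{(2)}\to0$ as $s\to0$. Since $E_0/\lambda_3^2\le\tau^{-2}+o(1)$, (3.4) gives $E_4/\lambda_3^2\le\beta^2/\tau^2+o(1)<1$ for small $s$. Fix such an $s$.

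Now replace the second column $z$ of $Z_0$ by $z\cos\phi+(0,1,0,0)^T\sin\phi$, for $0\le\phi\le\pi$. All these starts have rank $2$, and $Z_0^{(1)}$ is nonsingular for $0<\phi<\pi$. The iterates for $\phi=0$ and $\phi=\pi$ differ only in the sign of the second column.

Suppose that for every $\phi$ some $E_j$ is less than $\lambda_3^2$. By compactness and monotonicity, one index $J$ serves for all $\phi$. By (3.4), $\|Q_J^{(2)}\|_F<1$, so $\det Z_J^{(1)}\ne0$ on $[0,\pi]$. But this determinant is continuous and has opposite signs at the endpoints, which is a contradiction.

So for some $\phi$, necessarily in $(0,\pi)$, we have $E_j\ge\lambda_3^2$ for all $j$. If $\Delta_j\to0$ for this start, Lemma 2.2(i) would give $Q_j^{(2)}\to0$, and (3.4) would give $E_j\to0$. $\square$

## 6. Conclusions

Overrelaxation accelerates alternating minimization of Thouless's functional while keeping its constraint, its monotonicity and its column subproblems. For the first eigenpair, the acceleration holds from every start with a component along the wanted eigenvector. With exact solves and a gap, its worst-case factor is $\max\{\nu^2,\mu^{-2}\}$. The factor $\mu^{-2}$ is not visible in the linearization at the solution, and it changes the optimal parameter.

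For several eigenpairs we have proved a random-start bound for the column-wise method and a gap-independent region of acceleration for the simultaneous method. We have not shown that the simultaneous method is accelerated from a random start. Proposition 1 shows that, in general, such a result cannot rest on the initial angles merely being less than $\pi/2$.

## References

[1] F. Alimisis, S. Vary and B. Vandereycken, A Nesterov-style accelerated gradient descent algorithm for the symmetric eigenvalue problem, arXiv:2406.18433, 2024.

[2] Z. Allen-Zhu and Y. Li, LazySVD: Even faster SVD decomposition yet without agonizing pain, *Advances in Neural Information Processing Systems*, 29 (2016).

[3] C. Austin, S. Pollock and Y. Zhu, Dynamically accelerating the power iteration with momentum, *Numer. Linear Algebra Appl.*, 31 (2024), e2584.

[4] Z. Bai and R.-C. Li, Minimization principles for the linear response eigenvalue problem I: Theory, *SIAM J. Matrix Anal. Appl.*, 33 (2012), 1075–1100.

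[5] J. Kuczyński and H. Woźniakowski, Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start, *SIAM J. Matrix Anal. Appl.*, 13 (1992), 1094–1122.

[6] X. Li, C. Shen and L.-H. Zhang, A projected preconditioned conjugate gradient method for the linear response eigenvalue problem, *Numer. Algebra Control Optim.*, 8 (2018), 389–412.

[7] J. Moser, Various aspects of integrable Hamiltonian systems, in *Dynamical Systems*, Progr. Math. 8, Birkhäuser, 1980, 233–289.

[8] J. Moser and A. P. Veselov, Discrete versions of some classical integrable systems and factorization of matrix polynomials, *Comm. Math. Phys.*, 139 (1991), 217–243.

[9] A. Orvieto, An accelerated Lyapunov function for Polyak's heavy-ball on convex quadratics, arXiv:2301.05799, 2023.

[10] I. V. Oseledets, M. V. Rakhuba and A. Uschmajew, Local convergence of alternating low-rank optimization methods with overrelaxation, arXiv:2111.14758, 2021.

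[11] A. Ruhe, SOR-methods for the eigenvalue problem with large sparse matrices, *Math. Comp.*, 28 (1974), 695–710.

[12] N. Shao and W. Chen, Riemannian acceleration with preconditioning for symmetric eigenvalue problems, arXiv:2309.05143, 2023.

[13] Z. Teng and R.-C. Li, Convergence analysis of Lanczos-type methods for the linear response eigenvalue problem, *J. Comput. Appl. Math.*, 247 (2013), 17–33.

[14] D. J. Thouless, Vibrational states of nuclei in the random phase approximation, *Nuclear Physics*, 22 (1961), 78–95.

[15] W. Wang, J. Wang, D. Garber and N. Srebro, Efficient globally convergent stochastic optimization for canonical correlation analysis, arXiv:1604.01870, 2016.

[16] P. Xu, B. He, C. De Sa, I. Mitliagkas and C. Ré, Accelerated stochastic power iteration, *Proceedings of AISTATS*, 2018, 58–67.

[17] D. Young, Iterative methods for solving partial difference equations of elliptic type, *Trans. Amer. Math. Soc.*, 76 (1954), 92–111.

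[18] Heavy-ball acceleration beyond quadratics via Verlet energies, arXiv:2612.10227, 2026.
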